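# Optimal Offline and Streaming Ratios for Fair Submodular+Supermodular Maximization with Local Complementarities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We maximize a monotone submodular function plus a monotone supermodular function under a fairness constraint, that is, upper quotas of total size $k$ on disjoint groups of $n$ elements in all. Known guarantees in terms of the curvatures $c_f$ and $c^g$ vanish at $c^g=1$. We determine the optimal ratios, for all curvatures, when complementarities are *local*: the supermodular term is a sum over disjoint blocks that are small compared with the quotas. The submodular term is arbitrary.

Offline, the optimal ratio is $\rho=\max_{t\in[0,1]}\min\{1-c_f\mathrm e^{-t},1-c^gt\}>0.4328$. We attain it up to $\epsilon$ in polynomial time, given the blocks and an oracle for the sum alone. Exceeding it takes superpolynomially many queries, and is NP-hard for explicit functions. The same ratio is optimal without locality if the quotas need only hold in expectation.

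For a fixed number of groups, with separate oracles and blocks arriving one at a time, a one-pass algorithm storing $O(k\log k)$ elements attains $\sigma-\epsilon$, where $\sigma=\max_{t\in[0,1]}\min\{1-c_f/(1+t),1-c^gt\}\ge(3-\sqrt5)/2$. With a large enough constant number of groups, the ratio $\sigma+\epsilon$ requires $\Omega(n/k)$ stored elements or $2^{\Omega(k)}$ queries.

**Key words:** submodular function; supermodular function; fairness constraint; total curvature; streaming algorithm; hardness of approximation

## 1 Introduction

The limits of monotone submodular maximization are well understood. The ratio $1-1/\mathrm e$ is attained under a cardinality constraint [1] and under a matroid constraint [2], and it is optimal unless P = NP [3]. For total curvature $c_f$, the optimal ratio is $1-c_f/\mathrm e$ [4]. In one pass with near-linear memory, it is $1/2$ for a cardinality constraint [5, 6] and about $0.3178$ for a matroid [7, 8].

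Submodular functions cannot express complementarity. Bai and Bilmes [9] therefore studied sums $h=f+g$ of a monotone submodular $f$ and a monotone supermodular $g$. They analyzed the greedy algorithm through $c_f$ and the supermodular curvature $c^g$, and showed that no efficient algorithm beats $1-c^g$ in general.

A fairness constraint [10, 11] limits the number of elements chosen from each of $l$ groups. For submodular objectives, one pass gives a ratio close to $1/2$ with a buffer that is not bounded in terms of $k$ [10], or with memory $k^{O(k)}$ [11, 12]. Zhang, Meng, Du, and Zhou [13] combined this constraint with the objective $f+g$. They proved the offline ratio $(1-c^g)/(2-c^g)$. They also gave a one-pass algorithm with ratio about $(1-c^g)^2/(1+(1-c^g)^2)$, again with such a buffer.

These guarantees treat complementarity as an error term. Replacing $g$ by the sum of its singleton values and applying Ref. [4] already gives $1-\max\{c_f/\mathrm e,c^g\}$, which matches the upper bounds of Refs. [4, 9]. However, $c^g=1$ as soon as one element contributes to $g$ in company but not alone, as when $g$ counts induced edges. The supermodular degree $d$ [14] avoids curvature, but gives the ratio $1/(d+2)$ in time exponential in $d$.

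We show that the collapse at $c^g=1$ disappears when complementarities are small relative to the quotas, and we find the exact ratios that replace it. Call an instance *local* if $g$ is a sum over disjoint blocks, each occupying a small fraction of every quota (Definition 2). The blocks may be teams, documents, or bidders. Their size may be polynomial in $n$, and $f$ need not respect them. Define

$$\rho=\max_{t\in[0,1]}\min\{1-c_f\mathrm e^{-t},\,1-c^gt\},\qquad \sigma=\max_{t\in[0,1]}\min\Big\{1-\frac{c_f}{1+t},\,1-c^gt\Big\}.\tag{1}$$

If $c_f<\mathrm e\,c^g$, then $\rho=1-c^gW(c_f/c^g)$, where $W$ is the Lambert function. At $c_f=c^g=1$, we have $\rho=0.4328\ldots$ and $\sigma=(3-\sqrt5)/2=0.3819\ldots$

**Table 1** Optimal ratios, up to $\epsilon$, with polynomially many queries.

| Complementarities | Offline | One pass |
|---|---|---|
| Local, blocks of size $O(\log n)$ | $1-c_f/\mathrm e$ | $1-c_f/2$ |
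| Local | $\rho$ | $\sigma$ |
| Unrestricted | $1-\max\{c_f/\mathrm e,c^g\}$ (from Refs. [4, 9]) | $1-\max\{c_f/2,c^g\}$ |

The middle row of Table 1 is our main result. The algorithm for $\rho$ needs the blocks and an oracle for $h$, but neither the decomposition $f+g$ nor the curvatures. The other algorithms use separate oracles for $f$ and $g$.

The one-pass algorithms store $O(k\log k)$ elements for fixed $l$ and $\epsilon$. In the first two rows the blocks must arrive one at a time, and in the last row the quotas must exceed a constant depending on $l$ and $\epsilon$. The matching one-pass upper bounds use a number of groups that depends on $\epsilon$.

We also prove that $\rho$ is the optimal ratio for *all* instances when the quotas are imposed in expectation. For that problem, a supermodular objective can be optimized exactly through the Lovász extension [15], and a submodular one has ratio $1-1/\mathrm e$ [2, 16].

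Our offline algorithm spends a fraction $t$ of the budget on independently sampled elements and the rest on level sets. It combines non-oblivious gradients [17, 18] with Lovász-extension gradients, which El Halabi and Jegelka [19] applied beyond submodularity. The new point is an inequality that lets both act on the undecomposed sum without loss. The streaming algorithm uses scaled thresholds [5, 20] with one price per group. Its analysis steers the prices by a virtual queue [21] that may run ahead of the stream. The hard instances build on hidden-set functions [22, 23], layered coverage [6], and Feige's gadget [3].

Section 2 gives definitions and three lemmas. Sections 3 and 4 present the offline and streaming algorithms. Section 5 proves the matching hardness results, and Section 6 concludes.

## 2 Preliminary

The ground set $E$ has $n$ elements and is partitioned into groups $E_1,\ldots,E_l$. Group $j$ has a positive integer quota $k_j$, and $k=\sum_jk_j$. We write $h(X|S)=h(X\cup S)-h(S)$, $h(e)=h(\{e\})$, and $S-e=S\setminus\{e\}$.

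A function is *submodular* if the marginal value of $e$ on $S\subseteq E-e$ is non-increasing in $S$, and *supermodular* if it is non-decreasing. Throughout, $f$ is monotone submodular, $g$ is monotone supermodular, both vanish at $\varnothing$, and $h=f+g$. Modular functions are identified with vectors. Running times count arithmetic operations and value queries.

The *load* of $X$ is the vector $w(X)$ with $w_j(X)=|X\cap E_j|/k_j$. Our problem is

$$\mathrm{OPT}=\max\{h(X):w(X)\le\mathbf 1\}.\tag{2}$$

Its *lottery version* asks for a random set $X$ with $\mathbb E\,w(X)\le\mathbf 1$ that maximizes $\mathbb E\,h(X)$. We denote that optimum by $\mathrm{OPT}^+$. Clearly $\mathrm{OPT}^+\ge\mathrm{OPT}$. Choosing $E$ with probability $1/n$ shows that $\mathrm{OPT}^+\ge h(E)/n$.

**Definition 1** [4, 9] The total curvatures are at most $c_f,c^g\in[0,1]$ if, for every $e$,

$$f(e|E-e)\ge(1-c_f)f(e),\qquad g(e)\ge(1-c^g)\,g(e|E-e).\tag{3}$$

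We use $c_f,c^g$ for any such bounds. The values $c_f=c^g=1$ impose no restriction.

**Definition 2** The parts of a partition $C_1,C_2,\ldots$ of $E$ are *blocks* if $g(S)=\sum_ig(S\cap C_i)$ for all $S$. The instance is *$\delta$-local* if $w_j(C_i)\le\delta$ for all $i$ and $j$.

The blocks are part of the input. They are unrelated to the groups, and every instance admits the single block $E$.

**Lemma 1** If the instance is $\delta$-local with $\delta\le1/2$, then $h(E)\le n\,\mathrm{OPT}$, and $h(X)\le(1+2\|w(X)\|_1)\mathrm{OPT}$ for every $X$.

**Proof** The function $h$ is subadditive on sets that share no block. Every block is feasible, which gives the first claim.

For the second, add the sets $X\cap C_i$ to a bundle one at a time. When the next one would make the bundle infeasible, close the bundle and start a new one. A closed bundle has load above $1/2$ in some group. Thus there are at most $1+2\|w(X)\|_1$ bundles, and each is feasible. ■

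For $0<\epsilon\le1/4$, put $\delta_1=\epsilon^2/(6\ln(4l/\epsilon))$.

**Lemma 2** Let the instance be $\delta_1$-local. Let $X$ be a random set whose parts $X\cap C_i$ are independent, with $\mathbb E\,w(X)\le(1-\epsilon)\mathbf 1$. Replacing $X$ by $\varnothing$ whenever it is infeasible decreases $\mathbb E\,h(X)$ by at most $\epsilon\,\mathrm{OPT}$.

**Proof** Each $w_j(X)$ is a sum of independent variables in $[0,\delta_1]$. Hence $\mathbb E\,w_j(X)^2\le1+\delta_1$, and the Chernoff bound gives
$$\Pr[w_j(X)>1]\le\exp(-\epsilon^2/(2\delta_1))=(\epsilon/(4l))^3.$$
By Lemma 1, $(\mathbb E\,h(X)^2)^{1/2}\le4l\,\mathrm{OPT}$. By the Cauchy–Schwarz inequality, the loss is at most $4l\sqrt{l(\epsilon/(4l))^3}\,\mathrm{OPT}\le\epsilon\,\mathrm{OPT}$. ■

The next lemma extracts modular parts of both $f$ and $g$ using only values of $h$.

**Lemma 3** Let $c_f,c^g>0$, $\alpha=1-c_f$, and $\alpha'=1-c^g$. Define

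$$\mu(e)=p\,h(e)+q\,h(e|E-e),\qquad p=\frac{\alpha(1-\alpha')}{1-\alpha\alpha'},\quad q=\frac{\alpha'(1-\alpha)}{1-\alpha\alpha'}.\tag{4}$$

Then $\mu\ge0$ and $h-\mu=\hat f+\hat g$, where $\hat f$ is monotone submodular and $\hat g$ is monotone supermodular with the same blocks as $g$. Moreover, for all $O\subseteq E$ and $t\in[0,1]$,

$$(1-\mathrm e^{-t})\hat f(O)+(1-t)\hat g(O)+\mu(O)\ge(1-c_f\mathrm e^{-t})f(O)+(1-c^gt)g(O).\tag{5}$$

**Proof** Define $\mu_f$ and $\mu_g$ by Formula (4) with $f$ and $g$ in place of $h$. We have $p,q\in[0,1]$, $p+\alpha q=\alpha$, and $\alpha'p+q=\alpha'$. Therefore
$$\mu_f(e)=(1-q)\,\alpha f(e)+q\,f(e|E-e),\qquad \mu_g(e)=(1-p)\,\alpha'g(e|E-e)+p\,g(e).$$
By Formula (3),
$$\alpha f(e)\le\mu_f(e)\le f(e|E-e),\qquad \alpha'g(e|E-e)\le\mu_g(e)\le g(e).$$
The upper bounds make $\hat f=f-\mu_f$ and $\hat g=g-\mu_g$ monotone. The lower bounds give $\mu_f(O)\ge\alpha f(O)$ and $\mu_g(O)\ge\alpha'g(O)$. Formula (5) follows, since its left side equals
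$$(1-\mathrm e^{-t})f(O)+\mathrm e^{-t}\mu_f(O)+(1-t)g(O)+t\mu_g(O).\qquad ■$$

## 3 Split Algorithm

A submodular function favors independent choices, whereas a supermodular function favors positively correlated ones. The algorithm keeps one fractional vector for each kind of choice.

Let $\hat h=\hat f+\hat g$ be a normalized monotone submodular+supermodular function with given blocks, and let $\mu\ge0$ be modular. Fix $t\in[0,1]$ and an explicit polytope $P\subseteq[0,1]^E$ containing $0$. For $x,z\in P$, draw independent uniform numbers in $[0,1]$: one number $U_e$ per element and one number $\theta_i$ per block. Put

$$R_s=\{e:U_e<sx_e\},\qquad L_i=\{e\in C_i:\theta_i<(1-t)z_e\},\qquad L=\textstyle\bigcup_iL_i.$$

The value of the pair $(x,z)$ is

$$\Phi(x,z)=\mathbb E\,\hat h(R_t\cup L)+\mu\cdot(tx+(1-t)z).$$

Order each block by non-increasing $z_e$, and let $\mathrm{pre}(e)$ be the set of elements before $e$ in its block. With $s$ independent and uniform in $[0,t]$, define for $e\in C_i$

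$$\begin{aligned}A_e&=t\,\mathrm e^{s-t}\,\hat h(e|R_s-e)+t\mu(e),\\ B_e&=(1-t)\,\hat h\big(e\,\big|\,R_t\cup L_1\cup\cdots\cup L_{i-1}\cup\mathrm{pre}(e)\big)+(1-t)\mu(e).\end{aligned}\tag{6}$$

Algorithm 1 is online gradient ascent [24] along these vectors.

**Algorithm 1 Split**

**input:** oracle for $\hat h$, blocks, $\mu$, $P$, $t$, number of rounds $I$
**output:** $(x,z)\in P\times P$

```
H ← ĥ(E) + μ(E);  (x, z) ← (0, 0);
repeat I times
    record (x, z);
    sample (A, B) by Formula (6), with fresh randomness;
    (x, z) ← Euclidean projection of (x, z) + (A, B)/(H√I) onto P × P;
end repeat
return a uniformly random recorded pair
```

We assume $H>0$, since otherwise every set has value zero.

**Lemma 4** For every random set $O$ whose vector $y$ of marginal probabilities lies in $P$, the output of Algorithm 1 satisfies

$$\mathbb E\,\Phi(x,z)\ge\mathbb E\big[(1-\mathrm e^{-t})\hat f(O)+(1-t)\hat g(O)+\mu(O)\big]-2nH/\sqrt I.$$

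**Proof** We first show that, for fixed $x,z$ and a fixed set $O$,

$$\mathbb E\big[A\cdot(\mathbf 1_O-x)+B\cdot(\mathbf 1_O-z)\big]\ge(1-\mathrm e^{-t})\hat f(O)+(1-t)\hat g(O)+\mu(O)-\Phi(x,z).\tag{7}$$

The terms in $\mu$ agree on the two sides, so assume $\mu=0$.

Let $\varphi(s)=\mathbb E\,\hat h(R_s)$ and $\psi(s)=\mathbb E\,\hat g(O\cap R_s)$. Then $\varphi'(s)=\sum_ex_e\mathbb E\,\hat h(e|R_s-e)$. Monotonicity and submodularity give
$$\sum_{e\in O}\mathbb E\,\hat f(e|R_s-e)\ge\hat f(O)-\mathbb E\,\hat f(R_s)\ge\hat f(O)-\varphi(s).$$
Monotonicity, supermodularity, and $x_e\le1$ give
$$\sum_{e\in O}\mathbb E\,\hat g(e|R_s-e)\ge\sum_{e\in O}x_e\,\mathbb E\,\hat g\big(e|(O\cap R_s)-e\big)=\psi'(s)\ge0.$$
Consequently,

$$\begin{aligned}\mathbb E\,A\cdot(\mathbf 1_O-x)&\ge\int_0^t\mathrm e^{s-t}\big(\hat f(O)-\varphi(s)-\varphi'(s)+\psi'(s)\big)\,\mathrm ds\\&\ge(1-\mathrm e^{-t})\hat f(O)-\varphi(t)+\mathrm e^{-t}\psi(t).\end{aligned}\tag{8}$$

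Now consider $B$. The event $e\in L_i$ has probability $(1-t)z_e$, is independent of $B_e$, and implies $\mathrm{pre}(e)\subseteq L_i$. Telescoping over the elements of $L$ gives
$$\mathbb E\,B\cdot z=\mathbb E\,\hat h(L|R_t)=\Phi(x,z)-\varphi(t).$$
For $e\in O\cap C_i$, monotonicity of $\hat f$ and supermodularity of $\hat g$ give
$$B_e\ge(1-t)\,\hat g\big(e\,\big|\,O\cap C_i\cap(R_t\cup\mathrm{pre}(e))\big),$$
where both sides are zero if $e\in R_t$. Within block $i$, the right sides sum to $(1-t)\big(\hat g(O\cap C_i)-\hat g(O\cap C_i\cap R_t)\big)$. Hence

$$\mathbb E\,B\cdot(\mathbf 1_O-z)\ge(1-t)\hat g(O)-(1-t)\psi(t)-\Phi(x,z)+\varphi(t).\tag{9}$$

Since $\mathrm e^{-t}\ge1-t$, the gain $\mathrm e^{-t}\psi(t)$ in Formula (8) pays for the loss $(1-t)\psi(t)$ in Formula (9). Adding them proves Formula (7). By averaging, it also holds for random $O$, with $y$ in place of $\mathbf 1_O$.

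Let $\eta=1/(H\sqrt I)$. Projection does not increase the distance to $(y,y)$, and $\|(A,B)\|_2^2\le nH^2$. Each round therefore decreases $\|(x,z)-(y,y)\|_2^2$ by at least
$$2\eta\big(A\cdot(y-x)+B\cdot(y-z)\big)-\eta^2nH^2.$$
The initial squared distance is at most $2n$. Thus the average of $A\cdot(y-x)+B\cdot(y-z)$ over the rounds is at most $2nH/\sqrt I$. Taking expectations and applying Formula (7) completes the proof. ■

**Theorem 1** Let $0<\epsilon\le1/4$. Using only an oracle for $h$, and without knowing the curvatures, one can compute the following in time polynomial in $n$ and $1/\epsilon$.

(a) For every $\delta_1$-local instance with given blocks, a feasible set $X$ with $\mathbb E\,h(X)\ge(\rho-4\epsilon)\mathrm{OPT}$.

(b) For every instance, a random set $X$ with $\mathbb E\,w(X)\le\mathbf 1$ and $\mathbb E\,h(X)\ge(\rho-4\epsilon)\mathrm{OPT}^+$.

**Proof** Try all pairs of curvature bounds in $(0,1]$ that are multiples of $1/\lceil1/\epsilon\rceil$. For each pair, take the maximizer $t$ for $\rho$ in Formula (1), compute $\mu$ by Formula (4), and run Algorithm 1 on $\hat h=h-\mu$ with $I=\lceil4n^4/\epsilon^2\rceil$. Here $H=h(E)$, so the error in Lemma 4 is at most $\epsilon h(E)/n$. Rounding the true curvatures up gives a valid pair whose ratio is at least $\rho-\epsilon$.

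Turn each output $(x,z)$ into a random set as follows. Let $\xi=tx+(1-t)z\in P$, and draw a fresh $R_t\cup L$. It contains $e$ with probability
$$p_e=1-(1-tx_e)(1-(1-t)z_e)\le\xi_e.$$
Add each missing $e$ independently with probability $(\xi_e-p_e)/(1-p_e)$. Given $(x,z)$, the resulting set $X$ has marginals $\xi$ and independent parts $X\cap C_i$. For a valid pair, monotonicity of $\hat h$ gives $\mathbb E\,h(X)\ge\Phi(x,z)$.

(a) Let $P$ consist of the $x\in[0,1]^E$ with $\sum_{e\in E_j}x_e\le(1-\epsilon)k_j$ for all $j$. Let $O$ be an optimal set with probability $1-\epsilon$ and empty otherwise. For the valid pair above, Lemmas 1, 3, and 4 give $\mathbb E\,h(X)\ge(\rho-3\epsilon)\mathrm{OPT}$. Apply Lemma 2, and return the best feasible set over all pairs.

(b) Use the single block $E$, the polytope with the full quotas $k_j$, and an optimal lottery $O$. Every candidate $(x,z)$ defines a feasible lottery, and the valid pair gives expected value at least $(\rho-2\epsilon)\mathrm{OPT}^+$. With polynomially many samples, estimate the values of all candidates within $\epsilon h(E)/(2n)$, with failure probability at most $\epsilon$. Draw a fresh set from the candidate with the largest estimate. This loses at most $2\epsilon\,\mathrm{OPT}^+$. ■

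**Remark 1** Consider a combinatorial auction with $l$ item types and at least $1/\delta_1$ copies of each. Every bidder receives at most one copy per type and has a monotone submodular+supermodular valuation. With bidders as blocks and item types as groups, Theorem 1(a) obtains a $0.4328-4\epsilon$ fraction of the optimal welfare from value queries alone.

If the subsets of each block can be enumerated, the dependence on $c^g$ disappears.

**Theorem 2** Suppose the instance is $\delta_1$-local, all blocks have size at most $b$, and oracles for $f$ and $g$ are given. In time polynomial in $n$, $2^b$, and $1/\epsilon$, one can find a feasible $X$ such that, for every feasible $O$,
$$\mathbb E\,h(X)\ge(1-c_f/\mathrm e)f(O)+g(O)-3\epsilon\,\mathrm{OPT}.$$

**Proof** Let $\mu_f(e)=f(e|E-e)$ and $\hat f=f-\mu_f$. Take the nonempty subsets $T$ of blocks as new elements. On them, define the monotone submodular function $f^*(\mathcal T)=\hat f(\bigcup\mathcal T)$ and the weights $\mu^*(T)=\mu_f(T)+g(T)$. Let $P$ be given by
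$$x\ge0,\qquad\sum_{T\subseteq C_i}x_T\le1\ \text{ for all }i,\qquad\sum_Tx_Tw(T)\le(1-\epsilon)\mathbf 1.$$
Run Algorithm 1 on $f^*$ and $\mu^*$ with $t=1$. Here $H\le n(1+2^b)\mathrm{OPT}$. Apply Lemma 4 to the family of nonempty sets $O\cap C_i$, taken with probability $1-\epsilon$. Polynomially many rounds give
$$\mathbb E\,\Phi\ge(1-\epsilon)\big((1-1/\mathrm e)\hat f(O)+\mu_f(O)+g(O)\big)-\epsilon\,\mathrm{OPT}.$$
Since $\mu_f(O)\ge(1-c_f)f(O)$, this is at least $(1-c_f/\mathrm e)f(O)+g(O)-2\epsilon\,\mathrm{OPT}$.

Now choose at most one subset in each block, independently across blocks, taking $T$ with probability $x_T$. This preserves the expected weight. It also does not decrease $\mathbb E f^*$ compared with sampling all subsets independently. Indeed, fix the choices $\mathcal T$ in the other blocks. Independent sampling in one block gains at most $\sum_Tx_Tf^*(T|\mathcal T)$, and the exclusive choice gains exactly this amount. Switch the blocks one at a time, and then apply Lemma 2. ■

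## 4 Streaming Algorithm

The blocks now arrive one at a time, in an arbitrary order. We use the element-store model [12]: the algorithm may query $f$ and $g$ only on stored elements, it outputs stored elements, and it cannot recover a discarded element. It knows the quotas but not the curvatures.

We first describe how one block is processed at given prices. Fix $t\in[0,1]$ and a bound $c_f$, both of which will be guessed. Put

$$\mu_f(e)=(1-c_f)f(e),\quad\hat f=f-\mu_f,\quad\tilde g=g+\mu_f,\quad G=\frac{\hat f}{1+t}+\tilde g,\quad\kappa=\frac t{1+t}.$$

Then $h=G+\kappa\hat f$, and $\hat f$ is monotone when the bound $c_f$ is valid. Let $S$ be the set selected from earlier blocks, $C$ the current block, and $\pi\in\mathbf R_+^l$ a price vector. We select $X\subseteq C$ by one of two rules.

* **Rule A.** Start with a set $X\subseteq C$ maximizing $\tilde g(X)-\pi\cdot w(X)$, found by submodular minimization [25]. Then scan the other elements of $C$, and add $e$ to $X$ if $\hat f(e|S\cup X)/(1+t)+\tilde g(e)\ge\pi\cdot w(e)$.
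* **Rule B** (for small blocks, with $t=1$). Maximize $G(X|S)-\pi\cdot w(X)$ by enumeration.

Let $\nu=\mu_f+(1-c^gt)g$ for Rule A, and $\nu=\mu_f+g$ for Rule B.

**Lemma 5** If $c_f$ is valid, then for every $T\subseteq C$,

$$G(X|S)-\pi\cdot w(X)\ge\kappa\hat f(T|S\cup X)+\nu(T)-\pi\cdot w(T).\tag{10}$$

In particular, the left side is nonnegative.

**Proof** For Rule B, compare $X$ with $T$ and use $\hat f(T|S)\ge\hat f(T|S\cup X)$.

For Rule A, let $U$ be the maximum found in the first step. By supermodularity, every element added later increases $G$ by at least its price. So the left side of Formula (10) is at least $U$. By definition,
$$U\ge\mu_f(T)+g(T)-\pi\cdot w(T).$$
Comparing instead with $T\cap X$ and using superadditivity gives $U\ge\sum_{e\in T\cap X}(\tilde g(e)-\pi\cdot w(e))$. Each $e\in T\setminus X$ was rejected, so $\hat f(e|S\cup X)/(1+t)+\tilde g(e)-\pi\cdot w(e)<0$. Add these negative terms and use $\sum_{e\in T}g(e)\ge(1-c^g)g(T)$ to obtain
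$$U\ge\frac{\hat f(T|S\cup X)}{1+t}+\mu_f(T)+(1-c^g)g(T)-\pi\cdot w(T).$$
Combine the two bounds on $U$ with weights $1-t$ and $t$. ■

It remains to find prices that keep the selection nearly feasible and make the price terms cancel. We let the prices change a bounded number of times and try every sequence. For a guess $v$ of OPT, put

$$\Lambda=\frac{12l}{\epsilon^2},\quad\gamma=\frac{\epsilon}{6\Lambda l},\quad\beta=\gamma^2,\quad\delta_2=\frac\beta l,\quad\Pi=\{\Lambda vq:q\in(\gamma\mathbf Z\cap[0,1])^l\}.$$

Thus $\delta_2=\Theta(\epsilon^6/l^5)$ and $\delta_2\le\delta_1$. Algorithm 2 arranges the price sequences in a tree. A node $u$ holds a set $S_u$. Its *batch* $B_u$ is the part of $S_u$ that it did not inherit from its parent.

**Algorithm 2 Price tree**

**input:** stream of blocks, oracles for $f$ and $g$, quotas, $\epsilon$, guesses $c_f,t,v$
**output:** a set of load at most $(1+\epsilon)\mathbf 1$

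```
create a closed root of depth 0, holding ∅;
give it one open child for each π ∈ Π;
for each arriving block C do
    for each node u that was open when C arrived do
        apply the rule to S_u, C and the price of u;  add the result to S_u;
        if ‖w(B_u)‖₁ ≥ β or G(B_u | S_parent(u)) ≥ βv then
            close u;
            if depth(u) ≤ 7l/β then
                give u one open child for each π ∈ Π, each holding S_u;
            end if
        end if
    end for
end for
return the set S_u of largest h-value among those with w(S_u) ≤ (1+ε)1
```

**Lemma 6** Suppose the instance is $\delta_2$-local, $c_f$ is valid, and $v\ge\mathrm{OPT}>0$. For every feasible $O$ contained in the blocks read, Algorithm 2 returns a set of value at least $\kappa\hat f(O)+\nu(O)-2\epsilon v$.

**Proof** We use $O$ to walk down the finished tree. The state consists of a node $u$, a vector $Q\in\mathbf R_+^l$, and a family of *settled* blocks. Initially $u$ is the root, $Q=0$, and no block is settled. The *mass* of a block $C$ is $\|w(O\cap C)\|_1\le\beta$.

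Repeat the following step until $u$ is a node that reads the final block. Round $Q$ down coordinatewise to $q\in(\gamma\mathbf Z)^l$. Let $\pi=\Lambda vq$, and let $u'$ be the child of $u$ with price $\pi$. Consider the unsettled blocks that $u'$ reads, excluding the last block that it reads.

* *Stay.* If their total mass is at least $\gamma$, settle a minimal subfamily of mass at least $\gamma$. Put $a=0$ and keep $u$.
* *Move.* Otherwise, settle all unsettled blocks read by $u'$, including the last. Put $a=w(B_{u'})$ and replace $u$ by $u'$.

In both cases, let $o$ be the load of the part of $O$ in the newly settled blocks. Replace $Q$ by the positive part of $Q+a-o$. Note that $\|o\|_1\le2\gamma$ and $\|a\|_1\le2\beta\le2\gamma$. There are at most $l/\gamma$ stays. Below, sums without a subscript run over the steps made so far.

*The walk is well defined and nearly feasible.* We prove by induction that $Q\le\epsilon\mathbf 1$. Suppose this holds before a step. After the step,
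$$w(S_u)=\textstyle\sum a\le\sum o+Q\le(1+\epsilon+2\beta)\mathbf 1\le2\cdot\mathbf 1.$$
Hence $\sum(\|a\|_1+\|o\|_1)\le3l$, and Lemma 1 gives $G(S_u)\le h(S_u)\le5lv$. A step increases $\|Q\|_2^2$ by at most
$$2Q\cdot(a-o)+\|a-o\|_2^2\le2q\cdot(a-o)+4\gamma(\|a\|_1+\|o\|_1).$$
Summing over the steps and multiplying by $\Lambda v/2$ gives

$$\textstyle\sum\pi\cdot(a-o)\ge\frac12\Lambda v\|Q\|_2^2-\epsilon v.\tag{11}$$

Lemma 5 with $T=\varnothing$ gives $\sum\pi\cdot a\le G(S_u)\le5lv$. Therefore $\|Q\|_2^2\le12l/\Lambda=\epsilon^2$, which completes the induction.

In particular, the next price lies in $\Pi$. Every closed non-root node on the path contributes load at least $\beta$ or gain at least $\beta v$. So a closed $u$ has depth at most $(2l+5l)/\beta$, and the required child exists.

The walk therefore ends at a set $S$ with $w(S)\le w(O)+Q\le(1+\epsilon)\mathbf 1$. Every block has then been settled exactly once.

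*The value of $S$.* For a stay, let $Z$ be the set that $u'$ selects before its last block. Since $u'$ was still open, $G(Z|S_u)<\beta v$. As $S_u\subseteq S$, this gives $\hat f(Z|S)\le(1+t)\beta v$. Let $Y$ be the union of $S$ and all these sets $Z$. Then

$$\kappa\hat f(Y)\le\kappa\hat f(S)+\beta vl/\gamma.\tag{12}$$

For each step, sum Formula (10) over the blocks read by $u'$, omitting the last one in a stay. Use $T=O\cap C$ for the newly settled blocks and $T=\varnothing$ for the others. All the sets on which $\hat f$ is conditioned lie in $Y$. We find that
$$\sum_{C\text{ newly settled}}\big(\kappa\hat f(O\cap C|Y)+\nu(O\cap C)\big)+\pi\cdot(a-o)$$
is at most $G(B_{u'}|S_u)$ for a move from $u$ to $u'$, and at most $\beta v$ for a stay.

Add these inequalities over all steps. Submodularity of $\hat f$, additivity of $\nu$ over blocks, and Formula (11) give
$$G(S)+\beta vl/\gamma\ge\kappa\big(\hat f(O)-\hat f(Y)\big)+\nu(O)-\epsilon v.$$
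The lemma follows from Formula (12), the identity $h=G+\kappa\hat f$, and $2\beta l/\gamma\le\epsilon$. ■

**Theorem 3** Let $0<\epsilon\le1/4$, and let the instance be $\delta_2$-local, with separate oracles and blocks arriving one at a time. There is a one-pass algorithm that stores $2^{\mathrm{poly}(l/\epsilon)}k\log(2k)$ elements and spends time $2^{\mathrm{poly}(l/\epsilon)}\mathrm{poly}(k)$ per block. Its output $X$ is feasible and, for every feasible $O$ and every $t\in[0,1]$,

$$\mathbb E\,h(X)\ge\Big(1-\frac{c_f}{1+t}\Big)f(O)+(1-c^gt)g(O)-11\epsilon\,\mathrm{OPT}.$$

In particular, its ratio is at least $\sigma-11\epsilon$. If all blocks have size at most $b$, the two coefficients can be replaced by $1-c_f/2$ and $1$, at the cost of a factor $2^b$ in time.

**Proof** Assume $\mathrm{OPT}>0$. Let $d$ be the largest value $h(C)$ among the blocks seen so far, including the current one. Run a copy of Algorithm 2 for every pair $c_f,t\in[0,1]$ of multiples of $1/\lceil1/\epsilon\rceil$ and every power of two $v\in[d,kd/\epsilon]$. Start a copy when its $v$ enters this interval, and discard it when $v$ leaves.

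At any time there are $O(\epsilon^{-2}\log(k/\epsilon))$ copies, each with $2^{\mathrm{poly}(l/\epsilon)}$ nodes. Every batch and every block has at most $k$ elements. This proves the resource bounds, for invalid guesses as well.

A feasible set meets at most $k$ blocks, so the final $d$ satisfies $d\le\mathrm{OPT}\le kd$. The copies with $v\in[\mathrm{OPT},2\,\mathrm{OPT})$ are therefore started and never discarded. Each block that they miss has value below $\epsilon v/k$. Deleting these blocks from $O$ costs at most $2\epsilon\,\mathrm{OPT}$.

Rounding $c_f$ up and rounding $t$ cost at most $2\epsilon\,\mathrm{OPT}$ together, and Lemma 6 costs at most $4\epsilon\,\mathrm{OPT}$. Moreover, $\kappa\hat f+\mu_f\ge(1-c_f/(1+t))f$. Thus the best set $S$ returned by any copy satisfies the claimed bound with error $8\epsilon\,\mathrm{OPT}$.

Finally, keep each part $S\cap C_i$ independently with probability $1-2\epsilon$. The expected load is at most $(1-\epsilon)\mathbf 1$. The expected value is at least $(1-2\epsilon)h(S)$, because $f$ is submodular and $g$ is additive over blocks. Lemma 2 completes the proof. For the last statement, use Rule B. ■

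**Remark 2** Suppose all quotas are at least $1/\delta_2$. For an arbitrary $g$ and an arbitrary order, apply Theorem 3 with singleton blocks to $f(S)+\sum_{e\in S}g(e)$. This gives the bottom-right entry of Table 1.

**Remark 3** Some assumption on the order is necessary when $c^g=1$. Take $f=0$ and $N$ pairs, and let $g$ count the completed pairs among $k/2$ randomly chosen ones. Let one element of every pair arrive first. These elements are indistinguishable, so an algorithm storing $K$ elements has ratio at most $K/N$.

## 5 Hardness of Approximation

Fix $c_f,c^g\in[0,1]$. Each construction below gives a monotone submodular $f_0$, a monotone supermodular $g_0$, and modular functions $u_f,u_g$ with $f_0(e)\le u_f(e)$ and $g_0(e|E-e)\le u_g(e)$. For $\lambda\in[0,1]$, we put

$$f=\lambda\big(c_ff_0+(1-c_f)u_f\big),\qquad g=(1-\lambda)\big(c^gg_0+(1-c^g)u_g\big).\tag{13}$$

Every marginal of $e$ in $f$ lies between $\lambda(1-c_f)u_f(e)$ and $\lambda u_f(e)$, and similarly for $g$. So Formula (3) holds.

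The functions of $t$ in Formula (1) are concave. By the minimax theorem, there is a $\lambda$ such that

$$\lambda(1-c_f\mathrm e^{-t})+(1-\lambda)(1-c^gt)\le\rho\quad\text{for all }t\in[0,1],\tag{14}$$

and another $\lambda$ such that

$$\Gamma(t):=\lambda\Big(1-\frac{c_f}{1+t}\Big)+(1-\lambda)(1-c^gt)\le\sigma\quad\text{for all }t\in[0,1].\tag{15}$$

The following gadget hides one set that is good for both terms. Without that set, budget spent on one term gives nothing to the other. Let $0<\eta<1$, $A=1/\eta$, and $M=\lceil2(A+1)/\eta\rceil$. Let $C$ have $Mr$ elements, and let $R$ be a uniformly random $r$-subset. For $S\subseteq C$, write $s=|S|/r$ and $y=|S\cap R|/r$. Define

$$\begin{aligned}f_R(S)&=\min\{1-\mathrm e^{-(s-y)}\phi(y),\,1-\mathrm e^{-A}\},&\bar f(S)&=1-\mathrm e^{-\min\{s,A\}},\\ g_R(S)&=\max\{0,\,y-\eta,\,s-A\},&\bar g(S)&=\max\{0,\,s-A\}.\end{aligned}$$

Here $\phi(y)=\mathrm e^{-y}$ for $y\le\eta$, and $\phi(y)=\mathrm e^{-\eta}(1+\eta-y)$ otherwise. The function $s-g_R$ is of the type used by Svitkina and Fleischer [23].

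**Lemma 7** The functions $f_R,\bar f$ are monotone submodular, and $g_R,\bar g$ are monotone supermodular. All their marginals are at most $1/r$, and $f_R(R),g_R(R)\ge1-\eta$. For each fixed $S$, both $f_R(S)=\bar f(S)$ and $g_R(S)=\bar g(S)$ hold except with probability at most $\mathrm e^{-\eta^2r/2}$.

**Proof** A product of nonnegative, non-increasing, convex functions of the sizes of disjoint parts of $S$ is non-increasing and supermodular. This applies to $\mathrm e^{-(s-y)}\phi(y)$. Truncation preserves monotone submodularity, so $f_R$ is monotone submodular. Its singleton values are at most $1/r$.

The function $s-g_R=\min\{A,(s-y)+\min\{y,\eta\}\}$ is submodular with marginals in $[0,1/r]$, which gives the claims for $g_R$. The claims for $\bar f,\bar g$ and the values at $R$ are immediate.

The two equalities hold if $y\le\eta$. They also hold if $s\ge A+1$, since $\phi(y)\le\mathrm e^{-y}$ and $y\le1$. If $s<A+1$, then $\mathbb E\,y=s/M\le\eta/2$. Hoeffding's inequality for sampling without replacement then gives $\Pr[y>\eta]\le\mathrm e^{-\eta^2r/2}$. ■

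**Theorem 4** For every $\epsilon>0$ there is an $M$ such that the following holds for all $N$ and all large $r$. Consider the instances with curvatures at most $c_f,c^g$, one group, $N$ blocks of size $Mr$, and $k=Nr$. Suppose a randomized algorithm makes at most $Q$ queries to $f$ and $g$, and satisfies $\mathbb E|X|\le k$ and $\mathbb E\,h(X)\ge(\rho+\epsilon)\mathrm{OPT}$ on each of them. Then $Q+1\ge\mathrm e^{\Omega(r)}/N$.

**Proof** Hide an independent set $R$ in every block. Let $f_0$ and $g_0$ be the averages over the blocks of $f_R$ and $g_R$, and let $u_f(S)=u_g(S)=|S|/k$. Take $\lambda$ from Formula (14). The union of the hidden sets shows that $\mathrm{OPT}\ge1-\eta$, and $h\le M$ everywhere. Let $\bar h$ be the objective built from $\bar f,\bar g$ instead.

Fix the algorithm's coins and run it on the functions built from $\bar f,\bar g$. Its queries and output are then independent of the hidden sets. By Lemma 7, the true functions agree with these on all of those sets, except with probability $(Q+1)N\mathrm e^{-\eta^2r/2}$. Hence the true output satisfies
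$$\mathbb E\,h(X)\le\mathbb E\,\bar h(X)+M(Q+1)N\mathrm e^{-\eta^2r/2}.$$

Let $s=|X\cap C|/r$ for a uniformly random block $C$, and let $t=\mathbb E\min\{s,A\}$. Since $\mathbb E\,s\le1$, we have $t\le1$ and $\mathbb E\,\bar g(X\cap C)\le1-t$. Jensen's inequality gives $\mathbb E\,\bar f(X\cap C)\le1-\mathrm e^{-t}$. Thus $\mathbb E\,\bar h(X)\le\rho$ by Formula (14). Choosing $\eta$ small in terms of $\epsilon$ proves the theorem. ■

**Remark 4** These instances are $(M/N)$-local, and the bound is superpolynomial once the blocks have size $\omega(\log n)$. So both parts of Theorem 1 are optimal, and the transition between the first two rows of Table 1 occurs at logarithmic block size.

The proof also recovers the bounds of Refs. [4, 9] with large quotas. If $c^g=0$, then $g$ is modular, singletons are blocks, and $\rho=1-c_f/\mathrm e$. If $N=1$ and $\lambda=0$, every feasible set has $\bar h\le1-c^g$.

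We next show that the streaming ratio is optimal.

**Theorem 5** For every $\epsilon>0$ there is an $l$ such that the following holds for every $\delta>0$. Consider $\delta$-local instances with $l$ groups, curvatures at most $c_f,c^g$, and blocks arriving one at a time. In the element-store model, a randomized one-pass algorithm with ratio $\sigma+\epsilon$ must store $\Omega(n/k)$ elements or make $2^{\Omega(k)}$ queries. Here $k$ and $n/k$ can be made large independently, and the constants depend on $\epsilon$ and $\delta$.

**Proof** Let $l=\lceil\eta^{-2}\rceil$ and $m=\lceil M/\delta\rceil$. We write $o(1)$ for terms that vanish as $\eta\to0$, uniformly in the other parameters. Each group consists of $N\ge m$ blocks of size $Mr$ and has quota $mr$. The groups arrive in order. In each group, $m$ uniformly random blocks are *special*, and each special block has its own hidden set. The union $O$ of the hidden sets is feasible.

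*The submodular term.* Mark every block independently with probability $p=1-\mathrm e^{-\eta/m}$. Let $J$ be the first group with a marked special block, or $l$ if there is none. Thus $\Pr[J\ge j]=\mathrm e^{-\eta(j-1)}$ for $j\le l$. With $x_C=\min\{|S\cap C|/r,1\}$, define by an expectation over the marks

$$f_0(S)=\mathbb E\Big[1-\prod_{C\text{ marked, in groups }1,\ldots,J}(1-x_C)\Big],\qquad u_f=\sum_j\eta\,\mathrm e^{-\eta(j-1)}w_j.$$

The product argument of Lemma 7 shows that $f_0$ is monotone submodular. For $e\in E_j$, we have $f_0(e)=p\,\mathrm e^{-\eta(j-1)}/r\le u_f(e)$. Also, $f_0(O)=1-\mathrm e^{-\eta l}$, and $u_f(X)\le u_f(O)=1+o(1)$ for every feasible $X$.

Suppose $X$ is feasible and avoids all special blocks. Let $t_j=\frac1m\sum_{C\subseteq E_j}x_C\in[0,1]$, with $x_C$ evaluated at $X$. The marks of the blocks meeting $X$ are independent of $J$, and $1-px\ge(1-p)^x$ for $x\in[0,1]$. Hence
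$$f_0(X)\le\Psi(t_1,\ldots,t_l):=1-\mathbb E\exp\Big(-\eta\sum_{j\le J}t_j\Big).$$

Take $\lambda$ from Formula (15), and let $\tau$ maximize $\Gamma$ on $[0,1]$. Put
$$d_j=\partial_j\Psi(\tau\mathbf 1)>0,\qquad d=\sum_jd_j=\mathbb E[\eta J\mathrm e^{-\tau\eta J}],\qquad\omega_j=d_j/d.$$
As $\eta\to0$, the variable $\eta J$ converges in distribution to a unit exponential variable and has bounded second moment. Thus $\Psi(\tau\mathbf 1)\to\tau/(1+\tau)$ and $d\to(1+\tau)^{-2}$. Let $t=\sum_j\omega_jt_j\in[0,1]$. Concavity of $\Psi$ gives

$$f_0(X)\le\frac\tau{1+\tau}+\frac{t-\tau}{(1+\tau)^2}+o(1).\tag{16}$$

*The supermodular term.* Let $g_C$ be $g_R$ on a special block and $\bar g$ on any other block. Put
$$g_0(S)=\sum_j\frac{\omega_j}m\sum_{C\subseteq E_j}g_C(S\cap C),\qquad u_g=\sum_j\omega_jw_j.$$
Then $g_0(O)=1-\eta$ and $u_g(O)=1$, so $\mathrm{OPT}\ge1-o(1)$. For $X$ as above, $g_0(X)\le\sum_j\omega_j(w_j(X)-t_j)\le1-t$. Formulas (13) and (16), and the optimality of $\tau$, now give
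$$h(X)\le\Gamma(\tau)+\Gamma'(\tau)(t-\tau)+o(1)\le\sigma+o(1).$$

*The algorithm misses the special blocks.* Suppose it stores at most $K$ elements and makes at most $Q$ queries, and fix its coins. Consider its run when every $g_C$ is replaced by $\bar g$, which is again an admissible instance. Given the special blocks, this run is independent of the hidden sets. By Lemma 7, it coincides with the true run except with probability $Qlm\,\mathrm e^{-\eta^2r/2}$.

On subsets of $E_1\cup\cdots\cup E_j$, the function $f_0$ involves $J$ only through $\min\{J,j\}$. It therefore does not depend on which blocks of $E_j$ are special. In the modified run, the elements held at the end of group $j$ are thus independent of those blocks, and meet one of them with probability at most $Km/N$. Discarded elements cannot return. The expected ratio is therefore at most
$$\sigma+o(1)+lm\big(K/N+Q\,\mathrm e^{-\eta^2r/2}\big).$$
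Choose $\eta$ so that the $o(1)$ term is below $\epsilon/2$. Since $n/k=NM/m$ and $k=lmr$, the theorem follows. ■

For $c^g=0$, singletons are blocks and $\sigma=1-c_f/2$. Together with Remark 4, this gives the remaining upper bounds in Table 1.

Finally, we show that $\rho$ remains the limit for explicitly given functions. We use smooth label cover on hypergraphs.

**Proposition 1** [26] For every integer $r\ge2$ and every $\zeta>0$, there are $q,q'$ for which the following problem is NP-hard. The input is an $r$-uniform multi-hypergraph on a vertex set $V$, with a map $\chi_{a,v}:[q]\to[q']$ for each hyperedge $a$ and each $v\in a$. It is *smooth*: for every $v$ and any two distinct labels, at most a $\zeta$ fraction of the hyperedges at $v$ give them the same image. One must distinguish two cases.

* **Yes:** under some labeling $V\to[q]$, the $r$ images agree in every hyperedge.
* **No:** under every labeling, at most a $\zeta$ fraction of the hyperedges have two vertices whose images agree.

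**Theorem 6** For every $\epsilon>0$, it is NP-hard to approximate Formula (2) within $\rho+\epsilon$ on $(1/l)$-local instances with curvatures at most $c_f,c^g$, where $l$ is part of the input. This holds when $f$ is an explicit weighted coverage function and $g$ is an explicit nonnegative combination of modular terms and terms $\max\{0,|S\cap T|-1\}$.

**Proof** Apply Proposition 1 with large $r$ and $\zeta=r^{-6}$. The blocks are $N=q|V|$ copies of $V\times[q]$. For each $v$, the elements over $v$ in all copies form a group with quota $N$. Thus $l=|V|$, and the instance is $(1/l)$-local.

Fix a copy, a subset $S$ of it, and a hyperedge $a=(v_1,\ldots,v_r)$. Let $S_a$ be the part of $S$ over the vertices of $a$, and let $s_a=|S_a|/r$. The *image* of $(v,i)$ is $\chi_{a,v}(i)$. As in Ref. [3], let $(v_j,i)$ cover the strings in $[r]^{q'}$ whose entry at its image equals $j$. Let $f_a(S)$ be the fraction of strings covered, and put
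$$g_a(S)=\big(|S_a|-\text{the number of distinct images of }S_a\big)/r.$$
Both functions have the required form. Their marginals are at most $1/r$ for elements over $a$, and zero otherwise. Let $f_0$, $g_0$, and $u_f=u_g$ be the averages of $f_a$, $g_a$, and $s_a$ over all copies and hyperedges. Take $\lambda$ from Formula (14).

In the Yes case, use the good labeling in every copy. Then $f_0=u_f=1$ and $g_0=1-1/r$, so $\mathrm{OPT}\ge1-1/r$.

In the No case, fix a feasible $X$. Choose a copy and a hyperedge $a$ uniformly, and let $S$ be the part of $X$ in that copy. Feasibility gives $\mathbb E\,s_a\le1$. Call the choice *good* if $s_a\le r$ and all elements of $S_a$ have distinct images.

Markov's inequality gives $\Pr[s_a>r]\le1/r$. If $s_a\le r$, each vertex of $a$ carries at most $r^2$ labels in $S$. For a fixed copy, we bound the two kinds of collisions among such vertices.

* Two labels of one vertex collide on at most an $r\binom{r^2}2\zeta$ fraction of the hyperedges, by smoothness.
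* Labels of different vertices collide on at most an $r^4\zeta$ fraction. Otherwise, giving each vertex a random one of its labels in $S$ would contradict the No case.

Thus the choice is good with probability at least $1-2/r$. For a good choice, $g_a=0$ and $f_a=1-(1-1/r)^{rs_a}$. Let $t=\mathbb E[s_a\mathbf 1_{\text{good}}]\in[0,1]$. Since $g_a\le s_a$, we have $g_0(X)\le1-t$. Jensen's inequality gives
$$f_0(X)\le2/r+1-(1-1/r)^{rt}\le1-\mathrm e^{-t}+3/r.$$
By Formula (14), $h(X)\le\rho+3/r$. Taking $r$ large proves the theorem. The constants $\lambda,c_f,c^g$ can be rounded down to rationals with an arbitrarily small change in the gap. ■

## 6 Conclusion

When complementarities are local, fair submodular+supermodular maximization has a constant approximation ratio at every curvature. The optimal offline ratio is $\rho>0.4328$. It can be attained without decomposing the objective, and it is also optimal for arbitrary instances with quotas in expectation. With separate oracles and blocks arriving one at a time, one pass attains $\sigma-\epsilon$ for any fixed number of groups, and $\sigma$ is the best ratio that holds for all such numbers.

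We have not determined the best one-pass ratio for a particular small number of groups. It also remains open whether $\sigma$ can be attained with an oracle for the sum alone.

## References

[1] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, An analysis of approximations for maximizing submodular set functions-I, *Math. Program.*, vol. 14, pp. 265–294, 1978.

[2] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, Maximizing a monotone submodular function subject to a matroid constraint, *SIAM J. Comput.*, vol. 40, no. 6, pp. 1740–1766, 2011.

[3] U. Feige, A threshold of ln n for approximating set cover, *J. ACM*, vol. 45, no. 4, pp. 634–652, 1998.

[4] M. Sviridenko, J. Vondrák, and J. Ward, Optimal approximation for submodular and supermodular optimization with bounded curvature, *Math. Oper. Res.*, vol. 42, no. 4, pp. 1197–1218, 2017.

[5] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause, Streaming submodular maximization: Massive data summarization on the fly, in *Proc. KDD*, 2014, pp. 671–680.

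[6] M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen, The one-way communication complexity of submodular maximization with applications to streaming and robustness, *J. ACM*, 2023.

[7] M. Feldman, P. Liu, A. Norouzi-Fard, O. Svensson, and R. Zenklusen, Streaming submodular maximization under matroid constraints, *Math. Oper. Res.*, 2026; arXiv:2107.07183.

[8] M. Hajiaghayi, D. Mittal, and M. Monemizadeh, Optimal streaming submodular maximization over matroids and knapsacks, arXiv:2612.11684, 2026.

[9] W. Bai and J. Bilmes, Greed is still good: Maximizing monotone submodular+supermodular (BP) functions, in *Proc. ICML*, 2018, pp. 304–313.

[10] Y. Wang, F. Fabbri, and M. Mathioudakis, Fair and representative subset selection from data streams, in *Proc. The Web Conf.*, 2021, pp. 1340–1350.

[11] M. El Halabi, S. Mitrović, A. Norouzi-Fard, J. Tardos, and J. Tarnawski, Fairness in streaming submodular maximization: Algorithms and hardness, in *Proc. NeurIPS*, 2020, pp. 13609–13622.

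[12] C.-C. Huang, N. Kakimura, S. Mauras, and Y. Yoshida, Approximability of monotone submodular function maximization under cardinality and matroid constraints in the streaming model, arXiv:2002.05477, 2020.

[13] Z. Zhang, K. Meng, D. Du, and Y. Zhou, Maximizing submodular+supermodular functions subject to a fairness constraint, *Tsinghua Sci. Technol.*, vol. 29, no. 1, pp. 46–55, 2024.

[14] M. Feldman and R. Izsak, Constrained monotone function maximization and the supermodular degree, in *Proc. APPROX*, 2014.

[15] L. Lovász, Submodular functions and convexity, in *Mathematical Programming: The State of the Art*, Springer, 1983, pp. 235–257.

[16] Y. Babichenko and S. Barman, Computational aspects of private Bayesian persuasion, arXiv:1603.01444, 2016.

[17] Y. Filmus and J. Ward, Monotone submodular maximization over a matroid via non-oblivious local search, *SIAM J. Comput.*, vol. 43, no. 2, pp. 514–542, 2014.

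[18] Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang, Stochastic continuous submodular maximization: Boosting via non-oblivious function, in *Proc. ICML*, 2022.

[19] M. El Halabi and S. Jegelka, Optimal approximation for unconstrained non-submodular minimization, in *Proc. ICML*, 2020.

[20] E. Kazemi, S. Minaee, M. Feldman, and A. Karbasi, Regularized submodular maximization at scale, in *Proc. ICML*, 2021.

[21] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*, Morgan & Claypool, 2010.

[22] V. Mirrokni, M. Schapira, and J. Vondrák, Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions, in *Proc. ACM EC*, 2008, pp. 70–77.

[23] Z. Svitkina and L. Fleischer, Submodular approximation: Sampling-based algorithms and lower bounds, *SIAM J. Comput.*, vol. 40, no. 6, pp. 1715–1737, 2011.

[24] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, in *Proc. ICML*, 2003.

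[25] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[26] V. Feldman, V. Guruswami, P. Raghavendra, and Y. Wu, Agnostic learning of monomials by halfspaces is hard, *SIAM J. Comput.*, vol. 41, no. 6, pp. 1558–1590, 2012; arXiv:1012.0729, Section 5.
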